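# Diagonal convexity and the complexity of finite convergence for weakly sharp nonsmooth variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a monotone nonsmooth variational inequality with weakly sharp solutions, Nguyen, Ansari and Qin bounded the number of proximal steps independently of the dimension, and used 0-diagonal convexity to show that the steps exist. We study the cost of violating this convexity by a defect $\varepsilon>0$. We consider unconstrained monotone problems in $\mathbb R^n$, $n\ge2$, whose bifunction is upper semicontinuous, positively homogeneous, subodd and bounded on unit directions. The solution is unique, has norm at most $D$, and is weakly sharp with modulus $\alpha$. A randomized method may evaluate the bifunction and request exact proximal steps with parameter at most $\gamma$, where $\kappa=D/(\gamma\alpha)>1$. Put $\rho=(\alpha-\varepsilon)/\sqrt{\alpha(\alpha-2\varepsilon)}$ for $\varepsilon<\alpha/2$, and $\rho=\infty$ otherwise. We prove that finding the solution requires at least $\frac18\min\{\rho^{n-1},\kappa^n\}$ oracle calls, and that $\min\{6\rho,\kappa\}^{n+o(n)}$ calls suffice. The exponential rate of the lower bound is asymptotically exact as $\varepsilon/\alpha\to0$. In each fixed dimension, the dependence on $\kappa$ jumps from $O(\ln\kappa)$ to $\Theta(\kappa^n)$ exactly at $\varepsilon=\alpha/2$.

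**Keywords:** Nonsmooth variational inequalities, Weak sharp solutions, Finite convergence, Diagonal convexity, Proximal point method, Oracle complexity.

**MSC:** 49J40, 65K15, 90C33, 68Q17

## 1. Introduction

Weak sharpness is the standard hypothesis under which an iterative method reaches an exact solution in finitely many steps. It originates in the work of Ferris [8] and of Burke and Ferris [4] on convex programs, and was developed for variational inequalities by Marcotte and Zhu [11], among others. Al-Homidan, Ansari and Nguyen [1] carried it over to nonsmooth variational inequalities, in which the pairing $\langle F(x),d\rangle$ is replaced by a bifunction $h(x;d)$. For these problems, Nguyen, Ansari and Qin [12] obtained a bound on the number of proximal steps that does not depend on the dimension.

Their bound needs only monotonicity, weak sharpness and solvability of the proximal subproblems. Solvability is classically derived from convexity of $h(x;\cdot)$ (see [5]), which is weakened in [12, Lemma 4.2] to the 0-diagonal convexity of Zhou and Chen [17]. Weak sharpness absorbs small errors in the iteration, so one might hope that it also absorbs a small violation of this last hypothesis, perhaps with a different method. We show that it does not, and we estimate the cost.

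We say that $h$ has defect at most $\varepsilon$ if $h(x;d)+\varepsilon\|d\|$ is 0-diagonally convex. Let $N_n(\varepsilon)$ be the number of values of $h$ and exact proximal steps, with parameter at most $\gamma$, needed to solve the unconstrained monotone problems of Definition 2.2. With $\rho$ and $\kappa>1$ as in the abstract, we prove for fixed $\varepsilon>0$ that
$$\tfrac18\min\{\rho^{n-1},\kappa^n\}\ \le\ N_n(\varepsilon)\ \le\ \min\{6\rho,\kappa\}^{n+o(n)}.$$
If $\rho<\sqrt2$, then $6\rho$ can be replaced by $(2-\rho^2)^{-1/2}$. In contrast, $N_n(0)\le\kappa^2+2$ by [12]. We also locate two thresholds. With the other parameters fixed, the complexity is polynomial in $n$ exactly when $\varepsilon=O(\sqrt{\ln n/n})$. For $\varepsilon\ge\alpha/2$, exhaustive search is optimal up to a factor polynomial in $n$.

To our knowledge, the closest lower bounds are those of Singer and Vondrák [15] and of Risteski and Li [13] for approximately convex functions. We borrow from this line of work the idea of hiding a random instance behind a fixed reference answer. Here, however, the perturbed bifunction has to remain exactly monotone, whereas a function with a monotone derivative is already convex. We achieve this by building the reference answer from quantiles. For exactly convex problems, scalar oracles cost only a polynomial in $n$; see [6, 10] for recent lower bounds. Problems given by an operator can be solved approximately with polynomially many calls even when monotonicity is weakened to the Minty condition [2, 16]. Finally, one of our upper bounds uses a strategy for the game of reconstructing a vector from noisy linear queries, which was studied by Filmus, Moran and Nesterova [9].

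Section 2 fixes the problem class and the oracles. Section 3 constructs the hard problems and proves the lower bound. Section 4 gives the upper bounds and derives the thresholds.

## 2. Formulations and preliminaries

Throughout, $n\ge2$. We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbb R^n$, $\operatorname{co}$ for the convex hull, and $s_+=\max\{s,0\}$. Given $h:\mathbb R^n\times\mathbb R^n\to\mathbb R$ with $h(x;0)=0$, the *nonsmooth variational inequality problem* (NVIP) asks for $x^*$ such that
$$h(x^*;y-x^*)\ge0,\quad\text{for all } y\in\mathbb R^n. \tag{2.1}$$
The bifunction is *monotone* if $h(x;y-x)+h(y;x-y)\le0$ for all $x,y$. It is *subodd* if $h(x;d)+h(x;-d)\ge0$ for all $x,d$. Positive homogeneity always refers to the second argument. When (2.1) has a unique solution $x^*$, *weak sharpness with modulus $\alpha$* in the sense of [1, 12] reads
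$$h(x^*;d)\ge\alpha\|d\|,\quad\text{for all } d\in\mathbb R^n. \tag{2.2}$$

**Definition 2.1.** A bifunction $h$ is *0-diagonally convex* if $\sum_i\lambda_ih(x;x_i-x)\ge0$ for every finite convex combination $x=\sum_i\lambda_ix_i$. It has *defect at most $\varepsilon$* if $h(x;d)+\varepsilon\|d\|$ is 0-diagonally convex.

For positively homogeneous $h$, the defect is at most $\varepsilon$ if and only if, for every $x$,
$$\sum_i h(x;d_i)\ge-\varepsilon\sum_i\|d_i\|\quad\text{whenever }\sum_i d_i=0. \tag{2.3}$$
For $\varepsilon=0$, this is the proper suboddness of [12].

**Remark 2.1.** Positive defects arise under majority aggregation. The median of the directional derivatives of an odd number of finite convex functions is monotone, subodd and positively homogeneous, but it may violate (2.3) with $\varepsilon=0$. For example, take three linear functions on $\mathbb R^2$ whose gradients $d_1,d_2,d_3$ are unit vectors with sum zero. The median equals $-1/2$ at each $d_i$.

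Fix $0<\alpha\le M$ and $D,\gamma>0$, and assume that $\kappa:=D/(\gamma\alpha)>1$.

**Definition 2.2.** The class $\mathcal P_n(\varepsilon)$ consists of all bifunctions $h$ such that

- (i) $h$ is monotone, jointly upper semicontinuous, positively homogeneous and subodd, and $|h(x;d)|\le M\|d\|$ for all $x,d$;
- (ii) NVIP (2.1) has a unique solution $x^*$, which satisfies $\|x^*\|\le D$ and (2.2);
- (iii) $h$ has defect at most $\varepsilon$.

For $r>0$, the solution set of the proximal subproblem at $v$ is
$$Q_r(v)=\Big\{z:\ h(z;y-z)+\tfrac1r\langle y-z,z-v\rangle\ge0\ \text{ for all } y\in\mathbb R^n\Big\}.$$

**Definition 2.3.** A *method* knows $n,\alpha,M,D,\gamma,\varepsilon$ and accesses $h$ through two kinds of calls. An *evaluation* returns $h(x;d)$ for chosen $x$ and $d$. A *proximal call* returns the set $Q_r(v)$ for chosen $v$ and $r\in(0,\gamma]$. The calls and the output are chosen by arbitrary measurable rules, which may be adaptive and randomized. We denote by $N_n(\varepsilon)$ the least $N$ such that some method making at most $N$ calls outputs $x^*$ with probability at least $1/2$ for every $h\in\mathcal P_n(\varepsilon)$.

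Clearly $N_n(\varepsilon)$ is nondecreasing in $\varepsilon$. The inexact iteration of [12] is $x_{j+1}\in Q_{\gamma_j}(x_j-e_j)$, so each of its steps is a proximal call when $\gamma_j\le\gamma$. For $\varepsilon<\alpha$ we put $\beta=\alpha-\varepsilon$ and $\tau=\varepsilon/\beta$. We also put
$$\rho=\frac1{\sqrt{1-\tau^2}}=\frac{\alpha-\varepsilon}{\sqrt{\alpha(\alpha-2\varepsilon)}}\quad\text{if }\varepsilon<\frac\alpha2,\qquad \rho=\infty\quad\text{if }\varepsilon\ge\frac\alpha2.$$

**Lemma 2.1.** *Let $h\in\mathcal P_n(\varepsilon)$.*

*(a) The set $Q_r(v)$ has at most one element. It equals $\{x^*\}$ if $\|v-x^*\|\le r\alpha$.*

*(b) For every $x$ there is $g\in\mathbb R^n$ such that $\langle g,d\rangle\le h(x;d)+\varepsilon\|d\|$ for all $d$. Every such $g$ satisfies*
$$\|g\|\le M+\varepsilon,\qquad \langle g,x-x^*\rangle\ge(\alpha-\varepsilon)\|x-x^*\|. \tag{2.4}$$

*(c) Let $U\subset\mathbb R^n$ be countable. For Lebesgue almost every $x$, every $g$ as in (b) satisfies*
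$$|h(x;u)-\langle g,u\rangle|\le\varepsilon\|u\|,\quad\text{for all } u\in U. \tag{2.5}$$

*Proof.* (a) If $z,z'\in Q_r(v)$, test each defining inequality at the other point and add. Monotonicity gives $\|z-z'\|^2\le0$. The second assertion follows from (2.2) and the Cauchy–Schwarz inequality.

(b) The function
$$d\mapsto\inf\Big\{\sum_i\big(h(x;d_i)+\varepsilon\|d_i\|\big):\ \sum_id_i=d\Big\}$$
is at least $-h(x;-d)-\varepsilon\|d\|$ by (2.3). It is thus finite and sublinear, so it has a linear minorant $\langle g,\cdot\rangle$. Taking $d=g$ bounds $\|g\|$. Taking $d=x^*-x$ and using $h(x;x^*-x)\le-h(x^*;x-x^*)\le-\alpha\|x-x^*\|$ gives the rest of (2.4).

(c) Fix $u\ne0$. For $s<s'$, monotonicity gives $h(x+su;u)\le-h(x+s'u;-u)$. Hence the open intervals $\big(-h(x+su;-u),\,h(x+su;u)\big)$, $s\in\mathbb R$, are pairwise disjoint, and only countably many are nonempty. By suboddness and Fubini's theorem, $h(x;-u)=-h(x;u)$ for almost every $x$. Now apply (b) with $d=\pm u$, for each $u\in U$. $\square$

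**Remark 2.2.** (a) A bound on $r$ is needed in Definition 2.3, because $Q_r(0)=\{x^*\}$ for $r\ge D/\alpha$.

(b) In $\mathbb R^n$, [12, Lemma 4.2] gives $Q_r(v)\neq\emptyset$ if $h$ is upper semicontinuous and 0-diagonally convex, and some $y_0$ satisfies $h(z;y_0-z)+\frac1r\langle y_0-z,z-v\rangle<0$ for all $z$ outside a bounded set. For $h\in\mathcal P_n(0)$ we may take $y_0=x^*$. By the proof of [12, Theorem 4.2], the exact proximal point method with parameter $\gamma$, started at $x_1$, then reaches $x^*$ within $\|x_1-x^*\|^2/(\gamma\alpha)^2+2$ steps. (The square on the distance is missing from the bound displayed there.) Thus $N_n(0)\le\kappa^2+2$ for all $n$.

We will use Jung's theorem in the following form: a subset of $\mathbb R^n$ of diameter $\Delta$ lies in a ball of radius $\Delta/\sqrt2$ (see [7]). We also need a covering theorem of Rogers.

**Lemma 2.2** (see [14])**.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $t\ge1$, the ball $t\mathbb B$ can be covered by at most $Cn^3t^n$ balls of radius 1.*

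Cover $\mathbb B$ by balls of radius $1/\sqrt2$ and normalize their nonzero centers. Every unit vector makes an angle of at most $\pi/4$ with one of the resulting vectors. This gives a set $Z\subset\mathbb S$ with
$$|Z|\le Cn^32^{n/2},\qquad \tfrac1{\sqrt2}\mathbb B\subset\operatorname{co}Z. \tag{2.6}$$

## 3. A lower bound for all methods

In the construction we assume $0<\varepsilon\le\alpha/2$, so that $0<\tau\le1$. Let $\mu$ be the uniform probability measure on $D\mathbb B$. For $a\in D\mathbb B$ and $u\in\mathbb S$, put
$$c_a(x,u)=\frac{\langle x-a,u\rangle}{\|x-a\|}\quad(x\ne a),\qquad c_a(a,u)=1.$$
This is the directional derivative of $\|\cdot-a\|$. In particular, $s\mapsto c_a(x+su,u)$ is nondecreasing.

### 3.1. A monotone reference function

We first find one function that is monotone along lines and, at each $(x,u)$, is within $\tau$ of $c_a$ for most $a$.

**Lemma 3.1.** *There is a continuous function $c:\mathbb R^n\times\mathbb S\to[-1,1]$, odd in $u$, such that for all $x$ and $u$ the function $s\mapsto c(x+su,u)$ is nondecreasing and*
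$$\mu\{a:\ |c_a(x,u)-c(x,u)|>\tau\}\le4(1-\tau^2)^{(n-1)/2}. \tag{3.1}$$

*Proof.* By scaling, assume $D=1$. Put $p=2(1-\tau^2)^{(n-1)/2}$. If $p=0$ or $p\ge1/2$, take $c=0$. So let $0<p<1/2$.

For fixed $(x,u)$, the law of $c_a(x,u)$ under $\mu$ has no atoms. Its support is an interval, because the open ball minus a point is connected. Hence there are unique numbers $q_-<q_+$, depending on $(x,u)$, such that both sets
$$A_+=\{a\in\mathbb B: c_a(x,u)\ge q_+\},\qquad A_-=\{a\in\mathbb B: c_a(x,u)\le q_-\}$$
have measure $p$.

The law depends weakly continuously on $(x,u)$, so these unique quantiles are continuous. They inherit monotonicity along lines from the functions $c_a$, and $q_+(x,-u)=-q_-(x,u)$. Thus $c=(q_++q_-)/2$ is continuous, odd and monotone along lines. Put $t=(q_+-q_-)/2$. Inequality (3.1) follows once $t\le\tau$, so it suffices to prove
$$p/2\le(1-t^2)^{(n-1)/2}. \tag{3.2}$$
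Choose $r_\pm>0$ so that exactly half of the mass of $A_\pm$ lies within distance $r_\pm$ of $x$.

*Case 1: $r_+r_-\ge1$.* We use the midpoint argument of [3]. The compact sets $A_\pm'=\{a\in A_\pm:\|a-x\|\ge r_\pm\}$ have measure $p/2$. For $a\in A_+'$ and $b\in A_-'$,
$$\|a-b\|^2\ge\|x-a\|\,\|x-b\|\,\Big\|\frac{x-a}{\|x-a\|}-\frac{x-b}{\|x-b\|}\Big\|^2\ge4t^2.$$
By the parallelogram law, $\frac12(A_+'+A_-')\subset\sqrt{1-t^2}\,\mathbb B$. The Brunn–Minkowski inequality gives $p/2\le(1-t^2)^{n/2}$, which implies (3.2).

*Case 2: $r_+r_-<1$.* Let $\sigma(s)$ be the normalized area of the cap $\{w\in\mathbb S:\langle w,u\rangle\ge s\}$, and let $\varphi(s)=1-(s_+)^2$. Then
$$\sigma(s)\le\varphi(s)^{(n-1)/2},\qquad -1\le s\le1.$$
For $s\le0$ this is trivial. For $s>0$ it follows by substituting $1-y^2=(1-s^2)(1-v^2)$ in $\int_s^1(1-y^2)^{(n-3)/2}dy$ and using $v\le y$.

The inner halves of $A_\pm$ lie in spherical sectors with apex $x$ and radii $r_\pm$. Therefore
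$$(p/2)^2\le(r_+r_-)^n\,\sigma(q_+)\,\sigma(-q_-)\le\big(\varphi(q_+)\varphi(-q_-)\big)^{(n-1)/2}\le\varphi(t)^{n-1}.$$
The last step uses the arithmetic–geometric mean inequality and the concavity of $\varphi$. This proves (3.2). $\square$

### 3.2. The hard problems

Fix $\delta>0$. For $a\in D\mathbb B$ and $u\in\mathbb S$, let $m_a(x,u)$ be the median of the three numbers
$$c(x,u),\qquad c_a(x,u)-\tau,\qquad c_a(x,u)+\tau,$$
and let $\chi_a(x,u)=\big(1-\operatorname{dist}(a,x+\mathbb Ru)/\delta\big)_+$. Define
$$h_a(x;u)=\big(1-\chi_a(x,u)\big)\,\beta\,m_a(x,u)+\chi_a(x,u)\,\alpha\,c_a(x,u), \tag{3.3}$$
and extend $h_a(x;\cdot)$ to $\mathbb R^n$ by positive homogeneity. The median returns the reference value whenever that value is within $\tau$ of $c_a$. The second term supplies the full modulus $\alpha$ on lines through $a$.

**Proposition 3.1.** *The bifunction $h_a$ belongs to $\mathcal P_n(\varepsilon)$, has solution $a$, and satisfies $|h_a(x;d)|\le\alpha\|d\|$. Moreover, $Q_r(v)=\emptyset$ whenever $\|v-a\|>r\alpha$.*

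*Proof.* The number $m_a$ lies between $c$ and $c_a$, so $|m_a|\le1$. Hence
$$|h_a(x;d)|\le\alpha\|d\|=h_a(a;d).$$
On the set $x\ne a$, the bifunction is continuous and odd in $d$. Together these facts give upper semicontinuity, suboddness and (2.2) at $a$. For $x\ne a$ we have $h_a(x;a-x)=-\alpha\|a-x\|<0$, so $a$ is the only solution.

Along a line $x+su$, the weight $\chi_a$ is constant, while $m_a$ and $c_a$ are nondecreasing. Let $y=x+su$ with $s>0$. If $y\ne a$, then $h_a(x;u)\le h_a(y;u)=-h_a(y;-u)$. If $y=a$, exchange the roles of $x$ and $y$. Thus $h_a$ is monotone.

Next, for unit $u$,
$$|h_a(x;u)-\beta c_a(x,u)|\le(1-\chi_a)\beta\tau+\chi_a(\alpha-\beta)=\varepsilon.$$
For $x\ne a$, the function $c_a(x,\cdot)$ is the restriction of a linear function, so (2.3) holds. At $x=a$ it holds because $h_a(a;\cdot)\ge0$.

Finally, let $z\in Q_r(v)$ and $g=(v-z)/r$, so that $\langle g,\cdot\rangle\le h_a(z;\cdot)$. In particular $\|g\|\le\alpha$. If $z=a$, this says $\|v-a\|\le r\alpha$.

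Suppose that $z\ne a$, and put $w=(z-a)/\|z-a\|$. Oddness forces $h_a(z;\cdot)=\langle g,\cdot\rangle$. Since $h_a(z;w)=\alpha$, we get $g=\alpha w$, that is, $h_a(z;u)=\alpha c_a(z,u)$ on $\mathbb S$. Choose $u\in\mathbb S$ with $\beta/\alpha<\langle w,u\rangle<1$. Then $\chi_a(z,u)<1$ and $\beta m_a(z,u)\le\beta<\alpha c_a(z,u)$. By (3.3), $h_a(z;u)<\alpha c_a(z,u)$, a contradiction. $\square$

We can now prove the main result.

**Theorem 3.1.** *For all $n\ge2$ and $\varepsilon>0$,*
$$N_n(\varepsilon)\ge\min\Big\{\frac{\rho^{n-1}}8,\ \frac{\kappa^n}2\Big\}.$$

*Proof.* Since $N_n$ is nondecreasing, we may assume $\varepsilon\le\alpha/2$. Consider a method that makes at most $N$ calls and succeeds with probability at least $1/2$ on $\mathcal P_n(\varepsilon)$.

Fix its random seed, and run it for at most $N$ calls against the following reference oracle. An evaluation at $(x,d)$ returns $\beta\|d\|\,c(x,d/\|d\|)$, or $0$ if $d=0$. A proximal call returns $\emptyset$. This run does not depend on $a$.

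Now draw $a$ from $\mu$, and compare the reference answers in this run with the answers for $h_a$. By (3.3), an evaluation can differ only if $|c_a-c|>\tau$ or if $a$ is within $\delta$ of the queried line. By Lemma 3.1, this has probability at most $4\rho^{1-n}+\omega(\delta)$. Here $\omega(\delta)$ is the supremum of the $\mu$-measures of the $\delta$-neighborhoods of lines, and $\omega(\delta)\to0$ as $\delta\to0$. By Proposition 3.1, a proximal call at $v$ can differ only if $\|v-a\|\le\gamma\alpha$, which has probability at most $\kappa^{-n}$.

If no answer differs, then the run on $h_a$ coincides with the reference run, whose output equals $a$ with probability zero. Averaging over the seed, we obtain
$$\tfrac12\le N\max\{4\rho^{1-n}+\omega(\delta),\ \kappa^{-n}\}.$$
Letting $\delta\to0$ completes the proof. $\square$

Definitions 2.2 and 2.3 make sense in any real Hilbert space.

**Corollary 3.1.** *Let $H$ be an infinite-dimensional Hilbert space, and let $\varepsilon>0$, $M\ge\sqrt2\,\alpha$ and $\kappa>1$. No method with a bounded number of calls solves every problem of the corresponding class on $H$ with probability at least $1/2$.*

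*Proof.* Write $H=\mathbb R^n\oplus H'$, and let $f(x';d')$ be the directional derivative of $\alpha\|\cdot\|$ on $H'$. The bifunction $h_a(x;d)+f(x';d')$ belongs to the class and has solution $(a,0)$. Its proximal subproblem splits into the subproblems of the two summands. Since $f$ is known, each call can be simulated by one call for $h_a$. The proof of Theorem 3.1 uses only the problems $h_a$, so its bound applies for every $n$. $\square$

**Remark 3.1.** For $0<\varepsilon<\alpha$, one can restore solvability in $\mathbb R^n$ by taking proximal steps for $h(x;d)+\varepsilon\|d\|$. These exist by the lemma quoted in Remark 2.2(b). If $z$ is such a step from $v$ with parameter $\gamma$, then (2.4) holds at $z$ with $g=(v-z)/\gamma$. Hence either $z=x^*$ or $\|z-x^*\|\le\|v-x^*\|-\gamma\beta$. So $\lceil D/(\gamma\beta)\rceil$ relaxed steps from the origin reach $x^*$. By Theorem 3.1, any procedure that always computes one relaxed step needs a number of calls exponential in $n$ in the worst case.

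## 4. Upper bounds and thresholds

The methods of this section succeed with probability one. By Lemma 2.1(a), it is enough to make a proximal call with $r=\gamma$ at a point within $\gamma\alpha$ of $x^*$. Covering $D\mathbb B$ by balls of this radius gives, by Lemma 2.2, the exhaustive search bound
$$N_n(\varepsilon)\le Cn^3\kappa^n,\quad\text{for all }\varepsilon\ge0. \tag{4.1}$$

### 4.1. Defects below half the modulus

Let $0<\varepsilon<\alpha/2$ and $k=\sqrt{\rho^2-1}$, so that $\beta^2=\varepsilon^2(1+k^{-2})$. The next lemma compares two distant guesses for $x^*$. It selects one of them, together with a direction that improves this guess if it is close to $x^*$.

**Lemma 4.1.** *There is $\eta\in(0,1)$, depending only on $\alpha,\varepsilon,M$, with the following property. Let $r>0$ and $\|y_+-y_-\|\ge5.8\,kr$. Using at most $Cn^32^{n/2}$ evaluations, one can almost surely select $y\in\{y_+,y_-\}$ and $q\in\mathbb S$ such that*
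$$\|x^*-y\|\le r\quad\Longrightarrow\quad\langle q,x^*-y\rangle\ge\eta r. \tag{4.2}$$

*Proof.* Put $s=1/(2.9k)$. Since $8s^2<k^{-2}$, we can fix $\eta\in(0,1)$ so small that
$$\varepsilon\sqrt{1+8s^2+4\eta s}+6M\eta s<\beta. \tag{4.3}$$
Let $e=(y_+-y_-)/2$ and $\ell=\|e\|$, so that $r/\ell\le s$. With $Z$ as in (2.6), let $U=e+\sqrt8\,rZ$. Then $e+2r\mathbb B\subset\operatorname{co}U$.

Draw $\xi$ uniformly from $\eta r\mathbb B$, put $x=(y_++y_-)/2+\xi$, and evaluate $h(x;u)$ for all $u\in U$. Let $G$ be the set of $g\in2M\mathbb B$ that satisfy (2.5). Define the compact sets
$$S_\pm=\big\{\zeta\in r\mathbb B:\ \langle g,x-y_\pm-\zeta\rangle\ge\beta\|x-y_\pm-\zeta\|\ \text{ for some } g\in G\big\}.$$
By Lemma 2.1, almost surely $x^*-y_\pm\in S_\pm$ whenever $\|x^*-y_\pm\|\le r$. If one of the sets $\operatorname{co}S_\pm$ is disjoint from $\eta r\mathbb B$, then separation gives (4.2) for the corresponding point. (If that set is empty, any $q$ will do.)

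Suppose instead that both convex hulls meet $\eta r\mathbb B$. With $x$ fixed, there are then independent, finitely valued random pairs $(\zeta_+,g_+)$ and $(\zeta_-,g_-)$ in $r\mathbb B\times G$ that satisfy the inequalities defining $S_+$ and $S_-$, with $\|\mathbb E\zeta_\pm\|\le\eta r$. Put $w=e+\zeta_+-\zeta_-$. Then
$$-w=(x-y_+-\zeta_+)-\xi+\zeta_-,\qquad w=(x-y_--\zeta_-)-\xi+\zeta_+.$$
By independence and Jensen's inequality, each of $\mathbb E\langle g_+,-w\rangle$ and $\mathbb E\langle g_-,w\rangle$ is at least $\beta(\ell-2\eta r)-4M\eta r$. Hence
$$\mathbb E\langle g_--g_+,w\rangle\ge2\beta\ell-12M\eta r. \tag{4.4}$$

On the other hand, each value of $w$ is a convex combination $\sum_u\lambda_uu$ of points of $U$. For $u\in U$ we have $\|u\|^2=\ell^2+8r^2+2\langle e,u-e\rangle$. Since $g_\pm\in G$,
$$\langle g_--g_+,w\rangle\le2\varepsilon\sum_u\lambda_u\|u\|\le2\varepsilon\sqrt{\ell^2+8r^2+2\langle e,\zeta_+-\zeta_-\rangle}.$$
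By Jensen's inequality, the expectation is at most $2\varepsilon\sqrt{\ell^2+8r^2+4\eta r\ell}$. Combining this with (4.4) and dividing by $2\ell$ contradicts (4.3). $\square$

**Theorem 4.1.** *Let $0<\varepsilon<\alpha/2$. There is $K$, depending only on $\alpha,\varepsilon,M$, such that*
$$N_n(\varepsilon)\le Kn^6(6\rho)^n(1+\ln\kappa),\quad\text{for all } n\ge2.$$

*Proof.* Suppose that a ball of radius $R$ is known to contain $x^*$. Put $r=R/(3\sqrt2\rho)$. Cover the ball by at most $Cn^3(3\sqrt2\rho)^n$ balls of radius $r$, and place a marker at each center.

While two markers are at distance at least $5.8\,kr$, apply Lemma 4.1 to them and move the selected marker from $y$ to $y+\eta rq$. Remove a marker once it has moved more than $\eta^{-2}$ times. This phase ends after at most $(\eta^{-2}+1)C^2n^6(6\rho)^n$ evaluations.

Some marker starts within $r$ of $x^*$. As in the analysis of the perceptron, (4.2) shows that each of its moves decreases its squared distance to $x^*$ by at least $\eta^2r^2$. It therefore stays within $r$ of $x^*$ and is never removed.

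The markers left at the end form a set of diameter less than $5.8\,kr$. By Jung's theorem and the Cauchy–Schwarz inequality, $x^*$ lies in a known ball of radius
$$(1+2.9\sqrt2\,k)\,r\le\sqrt{17.82}\,\sqrt{1+k^2}\;r=\sqrt{0.99}\,R.$$
Starting from $R=D$, we reach a radius of at most $\gamma\alpha$ after $\lceil200\ln\kappa\rceil$ phases. One proximal call then returns $x^*$. $\square$

Theorems 3.1 and 4.1, together with (4.1), give the first threshold.

**Corollary 4.1.** *(a) Fix $n\ge2$, $\alpha$, $M$ and $\varepsilon>0$, and let $\kappa\to\infty$. Then $N_n(\varepsilon)=O(\ln\kappa)$ if $\varepsilon<\alpha/2$, and $N_n(\varepsilon)=\Theta(\kappa^n)$ if $\varepsilon\ge\alpha/2$.*

*(b) Fix $\alpha$, $M$, $\varepsilon>0$ and $\kappa>1$. Then*
$$\min\{\rho,\kappa\}\le\liminf_{n\to\infty}N_n(\varepsilon)^{1/n}\le\limsup_{n\to\infty}N_n(\varepsilon)^{1/n}\le\min\{6\rho,\kappa\}.$$
*In particular, $N_n(\varepsilon)=\kappa^{n+o(n)}$ whenever $\rho\ge\kappa$.*

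### 4.2. Small defects

When $\rho$ is close to 1, the factor 6 matters. We remove it by estimating the vector $g$ of Lemma 2.1 adaptively. For this we need a direction in which a given measure has two heavy tails. The proof uses a change of variables of the kind familiar from random coding.

**Lemma 4.2.** *Let $0<\delta\le1/10$ and $z>0$ with $z^2\le n\delta^3/10$. Put*
$$t=\frac{1-3\delta}{\sqrt{z^2+2+2\delta}},\qquad p=\frac\delta5\Big(1+\frac{1+2\delta}{z^2}\Big)^{-n/2}.$$
*Let $\nu$ be a finitely supported probability measure on $\mathbb B$ with mean zero and $\int\|a\|^2d\nu\ge1-\delta^2/10$. Then some $u\in\mathbb S$ satisfies*
$$\nu\{a:\langle a,u\rangle\ge t\}\ge p\quad\text{and}\quad\nu\{a:\langle a,u\rangle\le-t\}\ge p.$$

*Proof.* Let $a,b,V$ be independent, where $a$ and $b$ have law $\nu$ and $V$ is uniform on $z\mathbb B$. Let $E$ be the event that
$$\langle a,b\rangle\le\delta,\qquad\|a\|^2,\|b\|^2\ge1-\delta,\qquad|\langle V,a\rangle|,|\langle V,b\rangle|\le\delta.$$
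The variable $1+\langle a,b\rangle$ is nonnegative with mean 1. So the first condition has probability at least $\delta/(1+\delta)\ge0.9\,\delta$. Each of the other four fails with probability at most $\delta/10$, by Markov's inequality and the bound $\mathbb E\langle V,a\rangle^2\le z^2/n$. Thus $\mathbb P(E)\ge\delta/2$.

Put $W=V+a-b$ and $s=1-\langle a,b\rangle$. On $E$ we have
$$s\ge1-\delta,\qquad\langle a,W\rangle\ge s-2\delta>0,\qquad\|W\|^2\le z^2+4\delta+2s.$$
The ratio $(s-2\delta)/\sqrt{z^2+4\delta+2s}$ increases with $s$. Hence $W\ne0$ and $\langle a,W\rangle\ge t\|W\|$ on $E$.

For $w\in\mathbb R^n$, write $m(w)=\nu\{a':\langle a',w\rangle\ge t\|w\|\}$. On $E$, the vector $Y=V+a$ has norm at most $z_1=\sqrt{z^2+1+2\delta}$. Condition on $b$, replace the variable $V$ by $Y$, and integrate over $a$ first. Since $W=Y-b$, we get
$$\mathbb P\big(E\text{ and }m(W)<p\mid b\big)\le\frac1{\operatorname{vol}(z\mathbb B)}\int_{z_1\mathbb B}\mathbf 1_{\{m(Y-b)<p\}}\,m(Y-b)\,dY\le p\Big(\frac{z_1}z\Big)^n=\frac\delta5.$$
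The map $(a,b,V)\mapsto(b,a,-V)$ preserves the joint law and the event $E$, and sends $W$ to $-W$. So the event that $E$ holds and $m(-W)<p$ also has probability at most $\delta/5$. Since $2\delta/5<\delta/2$, some outcome in $E$ has $m(W)\ge p$ and $m(-W)\ge p$. Take $u=W/\|W\|$. $\square$

**Theorem 4.2.** *Let $0<\varepsilon<\alpha/2$ and $0<\delta\le1/10$. Suppose that*
$$z^2:=\Big(\frac{(1-2\delta)(1-3\delta)}{(1+\delta)\tau}\Big)^2-2-2\delta\quad\text{satisfies}\quad0<z^2\le\frac{n\delta^3}{10}. \tag{4.5}$$
*Then, with $K$ depending only on $\delta$ and $M/\alpha$,*
$$N_n(\varepsilon)\le K\,n\ln\Big(\frac{5M}{\delta\varepsilon}\Big)\Big(1+\frac{1+2\delta}{z^2}\Big)^{n/2}(1+\ln\kappa).$$

*Proof.* Let $t$ and $p$ be as in Lemma 4.2, and put
$$R_0=(1-2\delta)\beta,\qquad L=n\ln\frac{5M}{\delta\varepsilon},\qquad\lambda=\frac{10L}{\delta^2R_0^2}.$$
By (4.5), $tR_0=(1+\delta)\varepsilon$. Fix a countable dense set $U\subset\mathbb S$.

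*Step 1: estimating $g$.* Let $x$ be a point for which Lemma 2.1(c) holds, and let $g$ be as in Lemma 2.1(b). We show how to find $\hat g\in2M\mathbb B$ with $\|\hat g-g\|\le(1-\delta)\beta$.

Start with a $\delta\varepsilon$-net $S\subset2M\mathbb B$ of the ball $2M\mathbb B$. By the usual volume bound, we may take $\ln|S|\le L$. After evaluating $h(x;u)$ with $u\in U$, delete from $S$ every $s$ such that
$$|h(x;u)-\langle s,u\rangle|>(1+\delta)\varepsilon.$$
By (2.5), a net point within $\delta\varepsilon$ of $g$ is never deleted. We measure progress by
$$\Psi(S)=\min_{v\in\mathbb R^n}\ \ln\sum_{s\in S}e^{\lambda\|s-v\|^2},$$
which always lies in $[0,L+4\lambda M^2]$.

Let $v$ attain the minimum, and give each $s\in S$ the weight $\pi_s=e^{\lambda\|s-v\|^2-\Psi(S)}$. These weights sum to 1, and optimality gives $v=\sum_s\pi_ss$. Let $R_S=\max_{s\in S}\|s-v\|$. If $R_S\le R_0$, return $\hat g=v$. In that case $\|\hat g-g\|\le R_0+\delta\varepsilon\le(1-\delta)\beta$.

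Suppose that $R_S>R_0$. The entropy of $\pi$ is at most $L$, so
$$\lambda\sum_s\pi_s\|s-v\|^2=\Psi(S)+\sum_s\pi_s\ln\pi_s\ge\lambda R_S^2-L\ge\lambda R_S^2\Big(1-\frac{\delta^2}{10}\Big).$$
Thus Lemma 4.2 applies to the law of $(s-v)/R_S$ under $\pi$. It gives $u\in\mathbb S$ and two subsets of $S$, each of weight at least $p$, whose values $\langle s,u\rangle$ are separated by a gap of at least $2tR_S>2(1+\delta)\varepsilon$. After a small perturbation of $u$, we may assume that $u\in U$ and that the gap still exceeds $2(1+\delta)\varepsilon$.

Evaluating $h(x;u)$ now deletes at least one of the two subsets entirely. Hence $\Psi$ decreases by at least $-\ln(1-p)\ge p$. Step 1 therefore ends after at most $(L+4\lambda M^2)/p$ evaluations.

*Step 2: approaching $x^*$.* Put $\theta=\delta\beta/(2M)\le1/20$. Suppose that we know $y$ with $\|y-x^*\|\le R$. Draw $x$ uniformly from $y+\frac14\theta^2R\,\mathbb B$, and put $R'=(1+\theta^2/4)R$. Almost surely $x\ne x^*$ and Step 1 applies. By (2.4),
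$$\langle\hat g,x-x^*\rangle\ge\delta\beta\|x-x^*\|.$$
So $q=\hat g/\|\hat g\|$ satisfies $\langle q,x-x^*\rangle\ge\theta\|x-x^*\|$. For the new point $y'=x-\theta R'q$ we obtain
$$\|y'-x^*\|^2\le\max_{0\le s\le R'}\big(s^2-2\theta^2R's+\theta^2R'^2\big)=(1-\theta^2)R'^2.$$
Thus $\|y'-x^*\|\le(1-\theta^2/4)R$. Starting from $y=0$ and $R=D$, we are within $\gamma\alpha$ of $x^*$ after $\lceil4\theta^{-2}\ln\kappa\rceil$ rounds, and one proximal call finishes. Since $\beta>\alpha/2$, multiplying the two counts gives the stated bound. $\square$

**Corollary 4.2.** *Fix $\alpha$, $M$ and $\kappa>1$.*

*(a) If $0<\varepsilon<(\sqrt2-1)\alpha$, that is, if $1<\rho<\sqrt2$, then*
$$\limsup_{n\to\infty}N_n(\varepsilon)^{1/n}\le(2-\rho^2)^{-1/2}.$$

*(b) For a positive sequence $(\varepsilon_n)$, the numbers $N_n(\varepsilon_n)$ are polynomially bounded in $n$ if and only if $\varepsilon_n=O(\sqrt{\ln n/n})$.*

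*(c) If $\varepsilon_n\to0$ and $n\varepsilon_n^2/\ln n\to\infty$, then*
$$\ln N_n(\varepsilon_n)=(1+o(1))\,\frac{n\varepsilon_n^2}{2\alpha^2}.$$

*Proof.* (a) Here $\tau^2<1/2$, so (4.5) holds for every small $\delta$ and all large $n$. Apply Theorem 4.2, and let $n\to\infty$ and then $\delta\to0$. The quantity $1+(1+2\delta)/z^2$ tends to $(1-\tau^2)/(1-2\tau^2)=1/(2-\rho^2)$.

(b) We always have $\ln\rho\ge\varepsilon^2/(2\alpha^2)$, so necessity follows from Theorem 3.1. For sufficiency, we may enlarge $\varepsilon_n$ to $A\sqrt{\ln n/n}$ with a constant $A$. Take $\delta=1/10$. Then $z^2$ has order $n/\ln n$, so (4.5) holds for large $n$ and the bound of Theorem 4.2 is polynomial.

(c) The lower estimate follows as in (b). For each fixed $\delta$, condition (4.5) holds for large $n$, and Theorem 4.2 gives
$$\ln N_n(\varepsilon_n)\le O(\ln n)+(1+o(1))\,\frac{(1+2\delta)(1+\delta)^2}{(1-2\delta)^2(1-3\delta)^2}\cdot\frac{n\varepsilon_n^2}{2\alpha^2}.$$
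Since $\delta$ is arbitrary, the assertion follows. $\square$

**Remark 4.1.** The logarithms of $\rho$ and of $(2-\rho^2)^{-1/2}$ are both $\tau^2/2+O(\tau^4)$, so the lower and upper exponential rates agree asymptotically as $\varepsilon/\alpha\to0$. We have not determined the exact rate for a fixed $\varepsilon$ with $1<\rho<\kappa$. The upper bounds count only oracle calls, and they are proved only for unconstrained problems with a unique solution. The lower bound holds for every larger class with the same oracles.

We close with a numerical illustration.

**Example 4.1.** Let $\alpha=M=\gamma=1$ and $D=2$, so that $\kappa=2$.

- If $\varepsilon=0$, six proximal calls suffice in every dimension, by Remark 2.2(b).
- If $\varepsilon=1/10$, then $\rho^2=81/80$, and
$$\tfrac18\,(81/80)^{(n-1)/2}\le N_n(\varepsilon)\le(80/79)^{n/2+o(n)}.$$
- If $\varepsilon=1/2$, then $2^{n-1}\le N_n(\varepsilon)\le Cn^32^n$.
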